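# Local Consistency with Left-Truncated Duration Data: A Short Proof for Bounded Monotone Summands

Claude

*Autonomous unpublished manuscript*

**Abstract**

Nearest neighbor hazard estimation rests on an almost sure bound for the error of a cumulative estimator over all short intervals. Weißbach, Poniatowski and Krämer state such a bound for a generalized empirical distribution function. We give a short proof, with a smaller constant, from one rounding step and a second-order Taylor bound. We assume that the summands are monotone with bounded increments. The original proof uses both properties without listing them, and two examples show that the theorem is false if either is dropped. Both hold automatically for weights that do not depend on time, so Turnbull's estimator is covered with no extra assumption.

*Keywords.* hazard rate, left-truncation, right-censoring, local oscillation

## 1 Introduction and Summary

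In a credit portfolio, some loans are older than the monitoring system and others outlive the study. The recorded durations are then left-truncated and right-censored. Weißbach et al. (2012), henceforth WPK, estimate the hazard rate of such data by smoothing the cumulative hazard estimator of Turnbull (1976). Their main result, Theorem 2, bounds the error of a more general estimator by a multiple of $\sqrt{p_n\log(n)/n}$, simultaneously over all intervals of mass at most $p_n$. Their Corollary 3 specializes it to Turnbull's estimator and supplies the input for the smoothing theorem of Weißbach (2006). The present paper concerns Theorem 2 and Corollary 3, and keeps their numbers.

Local oscillations of empirical distribution functions have been studied at least since Bahadur (1966), who combines a grid, monotonicity and Bernstein's inequality. Härdle et al. (1988) apply this scheme to weighted observations. Exact constants for the uniform empirical process are due to Stute (1982) and Mason et al. (1983), and Einmahl and Mason (2005) treat kernel estimators by entropy bounds and Talagrand's inequality. Closest to our setting are Schäfer (1986) and Weißbach (2006) for censored data, and Poniatowski and Weißbach (2009) for additional truncation.

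WPK argue in four steps, using the inequality of Hoeffding (1963) and the zero-one law of Hewitt and Savage (1955). Their corollary also needs a law of the iterated logarithm. Their second step obtains an almost sure bound for each fixed interval and then asserts it for the supremum, so uniformity is left unproved.

Our ingredients are classical. Rounding to quantiles comes from the proof of the Glivenko–Cantelli theorem and from Bahadur (1966), the exponential Markov inequality is the method of Bernstein and Chernoff, and the comparison with a known denominator is taken from WPK. The simplification lies in four choices.

- We use $n$ cells of equal mass, whatever $p_n$ is. No mesh is tuned, and no windows are covered and then subdivided.
- We allow the endpoints of an interval in either order. One rounding and one tail bound then handle both signs. A Taylor bound suffices for that tail, so no concentration inequality is quoted.
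- We treat the estimated denominator as a negligible relative error. It drops out of the constant, and Kolmogorov's zero-one law replaces that of Hewitt and Savage.
- We reuse the same lemma for the population at risk, so no law of the iterated logarithm is needed.

The theorem requires monotone summands with bounded increments, condition (B0) below, which WPK use tacitly. Section 2 states the results, and Section 3 shows that neither half of (B0) can be omitted. The proofs of the theorem and the corollary are in the appendices.

## 2 Estimating the cumulative hazard rate

Let $T\ge0$, $C\ge0$ and $L\in\mathbb R$ be the ages at the event, at censoring and at truncation. Put $X:=\min(T,C)$ and $\delta:=\mathbb 1_{\{T<C\}}$. The observations $\mathbf S_i=(X_i,L_i,\delta_i)$ are independent draws from the law of $(X,L,\delta)$ given $L\le X$. The model assumptions of WPK are:

(A1) $T$, $C$ and $L$ are independent.

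(A2) The distribution functions $F$, $F^C$, $F^L$, $F^X$ of $T$, $C$, $L$, $X$ are Lipschitz-continuous and strictly increasing.

(A3) The constants $0<A<B$ satisfy $F(A)>0$, $F^L(A)>0$, $F(B)<1$ and $F^X(B)<1$.

For a function $f$ and $I=[a,b]$, write $f(I):=f(b)-f(a)$. Throughout,

$$0<p_n<1,\qquad p_n\to0,\qquad \frac{\log n}{np_n}\to0,\qquad \varepsilon_n:=\sqrt{\frac{p_n\log n}{n}}.$$

All the probabilistic work is in the following lemma, which is proved in Appendix A.

**Lemma 1.** *Let $J=[u,v]$ with $-\infty\le u<v<\infty$, and let $0<\kappa<\infty$. Let $Y_1,Y_2,\dots$ be i.i.d. nondecreasing random functions $J\to[0,\kappa]$ with continuous mean $H(t):=EY_1(t)$. Put*

$$W_n:=\frac1n\sum_{i=1}^nY_i-H,\qquad \omega_n(q):=\sup_{I\subseteq J,\ H(I)\le q}|W_n(I)|.$$

*If $q_n>0$ and $\log(n)/(nq_n)\to0$, there is a constant $0\le D\le\sqrt{6\kappa}$ such that*

$$\limsup_{n\to\infty}\frac{\omega_n(q_n)}{\sqrt{q_n\log(n)/n}}=D\quad\text{almost surely.}$$

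The general estimator of WPK is defined for any i.i.d. vectors $\mathbf S_i$, with first coordinate $S_i^1$. Let $G\ge0$ be a continuous function with estimator $G_n\ge0$. Let the weights $\Delta_i^t=\Delta^t(\mathbf S_i)$ lie in $[0,\Delta_{max}]$ for $t\in[A,B]$. The target $\Psi$ is continuous, positive and strictly increasing on $[A,B]$, and is estimated by

$$\Psi_n(t):=\frac1n\sum_{i=1}^n\frac{N_i(t)}{G_n(S_i^1)},\qquad N_i(t):=\mathbb 1_{\{S_i^1\le t\}}\Delta_i^t. \tag{1}$$

A fraction with numerator zero is read as zero. The $i$-th summand with known denominator, started at $A$, is

$$Y_i(t):=\frac{N_i(t)-N_i(A)}{G(S_i^1)},\qquad t\in[A,B]. \tag{2}$$

The regularity conditions are:

(B1) $M:=\sup_{t\in[A,B]}1/G(t)<\infty$.

(B2) $[\mathbb 1_{\{t\le a\}}\Delta_i^a-\mathbb 1_{\{t\le b\}}\Delta_i^b][G(t)-G_n(t)]=0$ whenever $[a,b]\subseteq[A,B]$ and $t\notin[A,B]$.

(B3) $EY_i(t)=\Psi(t)-\Psi(A)$ for $t\in[A,B]$.

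(B4) Almost surely, $\limsup_n\sqrt{n/\log n}\,\sup_{[A,B]}|G_n-G|\le D_G$, for a constant $D_G<\infty$.

WPK ask for slightly more, namely $E[N_i(t)/G(S_i^1)]=\Psi(t)$ in (B3), equality in (B4), and symmetry of $G_n$ in the observations.

In their displays (12) and (13), and in the third step of their proof, WPK also use that $0\le Y_i(I)\le2\Delta_{max}M$ for $I\subseteq[A,B]$. This is the case $\kappa=2\Delta_{max}M$ of the following condition.

(B0) Almost surely, $Y_i$ is nondecreasing on $[A,B]$ and $Y_i(B)\le\kappa$, for a constant $0<\kappa<\infty$.

If $\Delta_i^t=\Delta_i$ does not depend on $t$, then $Y_i(t)=\Delta_i\mathbb 1_{\{A<S_i^1\le t\}}/G(S_i^1)$. In that case (B0) follows from (B1), with $\kappa=\Delta_{max}M$.

**Theorem 2.** *Under (B0)–(B4), there is a constant $0\le D\le\sqrt{6\kappa}$ such that*

$$P\left\{\limsup_{n\to\infty}\frac{\sup_{I\subseteq[A,B],\,\Psi(I)\le p_n}|\Psi_n(I)-\Psi(I)|}{\sqrt{p_n\log(n)/n}}=D\right\}=1. \tag{3}$$

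*In particular, for $\kappa=2\Delta_{max}M$, and indeed for every $\kappa\le2\Delta_{max}M+\Psi(B)$, the constant obeys the bound of WPK,*

$$D\le2\left(\sqrt{2(2\Delta_{max}M+\Psi(B))}+D_GM\right).$$

If $G$ is known, the theorem is Lemma 1. Replacing $G$ by $G_n$ multiplies each increment by $1+O(\sqrt{\log(n)/n})$, which has no effect at the scale $\varepsilon_n$. Appendix A gives the details.

For left-truncated and right-censored data, the target is the cumulative hazard rate $\Lambda=-\log(1-F)$. Turnbull's estimator is

$$\Lambda_n(t):=\frac1n\sum_{i=1}^n\frac{\mathbb 1_{\{X_i\le t\}}\delta_i}{G_n(X_i)},\qquad G_n(t):=\frac1n\sum_{i=1}^n\mathbb 1_{\{L_i\le t\le X_i\}},$$

where $G_n$ estimates $G(t):=P(L\le t\le X\mid L\le X)$.

**Corollary 3.** *Under (A1)–(A3), $M:=\sup_{[A,B]}1/G$ is finite, and there is a constant $0\le D\le\sqrt{6M}$ such that*

$$P\left\{\limsup_{n\to\infty}\frac{\sup_{I\subseteq[A,B],\,\Lambda(I)\le p_n}|\Lambda_n(I)-\Lambda(I)|}{\sqrt{p_n\log(n)/n}}=D\right\}=1.$$

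The bound of WPK is $2(\sqrt{2(2M+\Lambda(B))}+2M)$, which exceeds $4\sqrt M$. Appendix B verifies the conditions of Theorem 2 for this estimator.

## 3 Two examples

For time-dependent weights, (B0) does not follow from the conditions listed by WPK. We show that the limit superior in (3) can be infinite when either half of it fails. The proofs in the appendices do not depend on this section.

Let $T$ and $C$ be standard exponential and $L$ standard normal, all independent. Then (A1)–(A3) hold for any $0<A<B$. The observed $X_i$ have a continuous distribution function $Q$ that is strictly increasing on $[0,\infty)$. Hence $U_i:=Q(X_i)$ is uniform on $(0,1)$, and $\rho:=Q(A)>0$.

Take $p_n=1/\log n$ for $n\ge3$, so that $\varepsilon_n=n^{-1/2}$. In both examples $G_n=G$ is deterministic, continuous and positive on $[A,B]$. Thus $G_n$ is symmetric, (B1) and (B2) hold, and (B4) holds with equality for $D_G=0$.

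*Bounded increments without monotonicity.* Put

$$G:=1,\qquad \xi_i:=\mathbb 1_{\{U_i\le\rho/2\}}-\mathbb 1_{\{\rho/2<U_i\le\rho\}},\qquad \Delta_i^t:=1+\xi_i\mathbb 1_{\{t\ge B\}}\in[0,2].$$

The variable $\xi_i$ has mean zero and vanishes unless $X_i\le A$. So $EN_i(t)=Q(t)$, and (B3) holds in the form of WPK with $\Psi=Q$.

As $a\uparrow B$, the error on $[a,B]$ tends almost surely to $n^{-1}\sum_{i\le n}\xi_i$. The ratio in (3) is therefore at least $n^{-1/2}|\sum_{i\le n}\xi_i|$. By the central limit theorem and Kolmogorov's zero-one law, this is almost surely unbounded.

*Monotonicity without bounded increments.* Put

$$G:=Q^{2/3},\qquad \Delta_i^t:=t\,\mathbb 1_{\{X_i\le A\}},\qquad V_i:=U_i^{-2/3}\mathbb 1_{\{U_i\le\rho\}}.$$

On $[A,B]$ the weights are at most $B$, and $N_i(t)/G(X_i)=tV_i$ is nondecreasing. So (B3) holds in the form of WPK with $\Psi(t)=\mu t$, where $\mu:=EV_i=3\rho^{1/3}$. For large $n$ the ratio in (3) equals

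$$\frac{|\sum_{i\le n}(V_i-\mu)|}{\mu\sqrt n\,\log n}.$$

If it stays bounded, then $V_n=O(\sqrt n\log n)$. But $P(V_n>n^{2/3})=1/n$ for $n\ge1/\rho$. By the second Borel–Cantelli lemma, $V_n>n^{2/3}$ infinitely often almost surely, so the ratio is almost surely unbounded.

## A Proof of Theorem 2

We first prove Lemma 1. Dividing $Y_i$, $H$ and $q_n$ by $\kappa$, we may assume $\kappa=1$. Put $d_n:=\sqrt{q_n\log(n)/n}$. Since $nq_n\to\infty$, we have $1/n=o(q_n)$ and $1/n=o(d_n)$.

*Rounding.* Allowing $s,t\in J$ in either order removes the absolute value:

$$\omega_n(q)=\sup\{W_n(t)-W_n(s):\ |H(t)-H(s)|\le q\}.$$

By continuity, choose $u=t_0\le\dots\le t_n=v$ such that $H$ increases by $h:=H(J)/n\le1/n$ on each cell. Let $m_n(q)$ be the same supremum with $s$ and $t$ restricted to these points. By monotonicity,

$$W_n(t_{j-1})-h\le W_n(t)\le W_n(t_j)+h\qquad\text{for }t\in[t_{j-1},t_j].$$

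Rounding $t$ up and $s$ down therefore gives

$$\omega_n(q_n)\le m_n(r)+2h,\qquad r:=q_n+2h\sim q_n. \tag{4}$$

*The tail bound.* Fix $c>\sqrt6$ and put $\theta:=c\sqrt{\log(n)/(nr)}$, so that $\theta\to0$ and $\theta r\sim c\,d_n$. Let $|H(t)-H(s)|\le r$. The variable $Z:=Y_1(t)-Y_1(s)$ has a fixed sign and $|Z|\le1$, so $EZ^2\le|EZ|\le r$. Taylor's formula gives

$$Ee^{\theta Z}\le1+\theta EZ+\tfrac12e^\theta\theta^2r\le\exp\left(\theta EZ+\tfrac12e^\theta\theta^2r\right).$$

By independence, $E\exp\{n\theta(W_n(t)-W_n(s))\}\le\exp(\tfrac12e^\theta n\theta^2r)$. There are at most $(n+1)^2$ pairs of grid points, and $n\theta^2r=c^2\log n$. Markov's inequality thus yields

$$P\{m_n(r)>\theta r\}\le(n+1)^2\,n^{-c^2(1-e^\theta/2)}=n^{2-c^2/2+o(1)}.$$

This is summable because $c^2>6$. By the Borel–Cantelli lemma and (4), $\limsup_n\omega_n(q_n)/d_n\le c$ almost surely. Now let $c\downarrow\sqrt6$ along a sequence.

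*The constant.* Replacing $Y_1,\dots,Y_k$ by zero changes $\omega_n(q_n)$ and $m_n(q_n)$ by at most $k/n=o(d_n)$. The limit superior is therefore a tail variable,¹ and by Kolmogorov's zero-one law it is almost surely constant. This proves Lemma 1.

*The denominator.* By (B0) and (B3), Lemma 1 applies to the functions (2), with $J=[A,B]$, $H=\Psi-\Psi(A)$ and $q_n=p_n$. It gives (3) with $\Psi_n^*:=n^{-1}\sum_{i\le n}Y_i$ in place of $\Psi_n$.

By (B1) and (B4), almost surely $G_n\ge1/(2M)$ on $[A,B]$ for large $n$, and so

$$\eta_n:=\sup_{[A,B]}|G/G_n-1|=O\big(\sqrt{\log(n)/n}\big).$$

Compare the $i$-th summands of $\Psi_n(I)$ and $\Psi_n^*(I)$. If $S_i^1\notin[A,B]$, they agree by (B2). Otherwise they differ by at most $\eta_nY_i(I)$, since $Y_i(I)\ge0$. Hence, almost surely and uniformly over $I\subseteq[A,B]$ with $\Psi(I)\le p_n$,

$$|\Psi_n(I)-\Psi_n^*(I)|\le\eta_n\Psi_n^*(I)\le\eta_n\big(p_n+\omega_n(p_n)\big)=O\big(\sqrt{p_n}+\eta_n\big)\,\varepsilon_n=o(\varepsilon_n).$$

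So (3) holds for $\Psi_n$ with the same $D$. The last assertion of the theorem follows from $\sqrt{6\kappa}<2\sqrt{2\kappa}$. □

¹ Measurability needs no path regularity, because $\omega_n(q_n)$ may be replaced by the finite maximum $m_n(q_n)$. Splitting off two cells in (4) gives $0\le\omega_n(q_n)-m_n(q_n)\le m_n(2h)+2h$. For each $\gamma>0$ we eventually have $2h\le\gamma q_n$, so the upper bound just proved, applied to $\gamma q_n$, gives $\limsup_n m_n(2h)/d_n\le\sqrt{6\gamma}$. The difference is thus $o(d_n)$ almost surely.

## B Proof of Corollary 3

The estimator $\Lambda_n$ is (1) with $\Delta_i^t=\delta_i$ and $\Delta_{max}=1$. By (A2) and (A3), $\Psi:=\Lambda$ is continuous, positive and strictly increasing on $[A,B]$.

Put $\alpha:=P(L\le X)\ge F^L(A)(1-F^X(B))>0$. By (A1) and (A2),

$$G(t)=\alpha^{-1}F^L(t)(1-F(t))(1-F^C(t)).$$

This function is continuous, and on $[A,B]$ it is at least $\alpha^{-1}F^L(A)(1-F^X(B))$. This gives (B1). The weights do not depend on $t$, so (B0) holds with $\kappa=M$, and the first factor in (B2) vanishes for $t\notin[A,B]$.

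For (B3), conditioning on $T$ gives

$$EY_i(t)=\frac1\alpha E\,\frac{\mathbb 1_{\{A<T\le t,\ L\le T<C\}}}{G(T)}=\int_A^t\frac{F^L(s)(1-F^C(s))}{\alpha\,G(s)}\,dF(s)=\int_A^t\frac{dF(s)}{1-F(s)}=\Lambda(t)-\Lambda(A).$$

For (B4), every observation has $L_i\le X_i$, so

$$G_n(t)=\frac1n\sum_{i=1}^n\mathbb 1_{\{L_i\le t\}}-\frac1n\sum_{i=1}^n\mathbb 1_{\{X_i<t\}}.$$

Each term is an average of i.i.d. nondecreasing functions $[-\infty,B]\to[0,1]$ that vanish at $-\infty$. Their means are continuous, because conditioning on an event of positive probability creates no atoms. Applying Lemma 1 to each term, with $q_n=1$ and $I=[-\infty,t]$, gives (B4) with $D_G=2\sqrt6$.

Theorem 2 now yields the assertion with $D\le\sqrt{6M}$. □
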